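# Sharp Sparsity Bounds for Inverse Covariance Estimation with Nonconvex $\ell_p$ Regularization and Its Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many edges a nonconvex regularized log-determinant estimator can select among $n$ variables from $m$ samples. The graphical lasso can select the complete graph from a single sample. In contrast, we prove that every global minimizer of the $\ell_p$-regularized problem, $0<p<1$, has at most $62mn/(1-p)$ edges, for all data and all regularization parameters. The order $mn$ and the factor $1/(1-p)$ are each necessary. The bound fails for local minimizers, which can have $\lfloor n^2/4\rfloor$ edges for almost every pair of samples. It is restored by the perturbation $\rho(|X_{ij}|+\epsilon)^p$ that reweighting methods such as DIIR-QUIC drive to zero. An $O(mn)$ bound holds for all local minimizers and all data if and only if $\delta=(1+\sqrt m)^2\rho p\epsilon^p/(1-p)$ lies strictly between $0$ and $1$. The same threshold holds for the log-sum penalty.

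**Keywords—** Inverse covariance matrix estimation, Nonconvex regularization, Sparsity of minimizers, Iterative reweighting, Maximal volume

## 1 Introduction

In sparse linear regression, the sample size limits the size of the fitted model. With $m$ observations, the lasso has a solution with at most $m$ nonzero coefficients [2], and every local minimizer of $\ell_p$-regularized least squares has this property [3]. Regressing each of $n$ variables on the others therefore yields a graph with at most $mn$ edges, whatever the regularization parameter. These bounds rest on the flat directions of the loss, as does a similar bound for graphs fitted by least squares [4].

The Gaussian negative log-likelihood has no flat directions, because the log-determinant is strictly concave. For the graphical lasso [5], the corresponding bound is false. Take the rank-one covariance $S=\mathbf 1\mathbf 1^T$ and the penalty $\rho\sum_{ij}|X_{ij}|$ with $0<\rho<1$. The optimality conditions give $X=((1-\rho)\mathbf 1\mathbf 1^T+2\rho I)^{-1}$, which has no zero entry.

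In this paper, we ask whether a nonconvex regularizer restores the bound. We consider

$$
\min_{X\in\mathbb S^n_{++}}\ F(X)=\{f(X):=\operatorname{tr}(SX)-\log\det X\}+\sum_{ij}\psi(|X_{ij}|) \tag{$\mathcal P$}
$$

under the following standing assumption.

**Assumption 1.1.** *The matrix $S\in\mathbb S^n_+$ has rank at most $m$, where $m\ge1$. Moreover, $\rho>0$ and one of the following holds.*

*(i) $\psi(t)=\rho(t+\epsilon)^p$ with $0<p<1$ and $\epsilon\ge0$. In this case we set $\kappa=\rho p$.*

*(ii) $\psi(t)=\rho\log(1+t/\epsilon)$ with $\epsilon>0$. In this case we set $p=0$ and $\kappa=\rho$.*

Case (i) with $\epsilon=0$ is the $\ell_p$ model of Marjanovic and Solo [6], with the diagonal also penalized. It is the main example of Yang, Wei and Yamashita [1]. Their DIIR-QUIC algorithm works on the perturbed problem, $\epsilon>0$, and lets the perturbation vanish. Case (ii) is the log-sum penalty. The other five penalties tabulated in [1] are bounded, so they admit no global minimizer when $S$ is singular [9].

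On the statistical side, Lam and Fan [7] and Loh and Wainwright [8] control the support of suitable local solutions of nonconvex formulations. They assume a sparse true model and a suitably large regularization parameter. Carter [9] gives conditions for the existence of minimizers when $S$ is singular, and [1, 10] analyze the convergence of reweighting methods. Under a Laplacian constraint, Ying, Cardoso and Palomar [11] showed that $\ell_1$ regularization can return complete graphs.

The closest antecedent of our work is the lower bound theory of Chen, Xu and Ye [3] for least squares. They use second-order conditions to keep nonzero entries away from zero and then count those entries. To our knowledge, no bound on the support that depends only on $m$, $n$ and $p$ was known for $(\mathcal P)$.

We answer the question for both global and local minimizers. The answer for local minimizers depends on the number

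$$
\delta:=\frac{(1+\sqrt m)^2\,\kappa\,\epsilon^p}{1-p}. \tag{1}
$$

1. For $\epsilon=0$, every global minimizer has at most $62mn/(1-p)$ edges (Theorem 3.4). The best constant in front of $mn$ is of order exactly $1/(1-p)$ (Theorem 4.2).
2. For $0<\delta<1$, every local minimizer has $O(mn)$ edges, with a constant that depends only on $p$ and $\delta$ (Theorem 3.5).
3. No such constant exists for local minimizers when $\delta=0$ (Theorem 4.3) or when $\delta\ge1$ (Theorem 4.5).

The upper bounds need no assumption on the data. Their proof shows that the fitted covariance $X^{-1}$ is the sum of a matrix of rank $O(m)$ and a positive semidefinite matrix with a small diagonal. This supplies nearly flat directions in place of the flat ones of regression.

### 1.1 Notation and preliminaries

We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices. The quantities $\|X\|_1$ and $\|X\|_p^p=\sum_{ij}|X_{ij}|^p$ are entrywise. For $J\subseteq[n]$, $X_J$ is the principal submatrix indexed by $J$. The edge set of $X$ is

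$$
E(X):=\{(i,j)\mid i<j,\ X_{ij}\ne0\}.
$$

In both cases of Assumption 1.1,

$$
\psi'(t)=\kappa(t+\epsilon)^{p-1},\qquad |\psi''(t)|=\kappa(1-p)(t+\epsilon)^{p-2}.
$$

For $\epsilon>0$, we put $\lambda:=\psi'(0)$ and $h:=|\psi''(0)|$, so that $\delta=(1+\sqrt m)^2\lambda^2/h$.

In case (i), global minimizers exist. Indeed, Hadamard's inequality gives $F(X)\ge\sum_i(\rho X_{ii}^p-\log X_{ii})$, so the sublevel sets are bounded, and $F\to+\infty$ at the boundary of the cone.

## 2 Proposed Perturbation Rule

Consider case (i). DIIR-QUIC shrinks its perturbation geometrically, which sends $\delta$ to zero. Our results single out the level at which $\delta=1/2$, namely

$$
\epsilon_*:=\left(\frac{1-p}{2\rho p\,(1+\sqrt m)^2}\right)^{1/p}. \tag{2}
$$

This level depends on the data only through $m$. Algorithm 1 is the iteration of [1] with the perturbation held there.

> **Algorithm 1** DIIR-QUIC with a frozen perturbation
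>
> 1. Choose $X^0\in\mathbb S^n_{++}$ and $\alpha\in(0,1)$. Set $\epsilon=\epsilon_*$ and $k=0$.
> 2. Form $Q_k(Y)=f(Y)+\sum_{ij}\psi'(|X^k_{ij}|)\,|Y_{ij}|$.
> 3. Run QUIC from $X^k$ to obtain an approximate minimizer $Y^k$ with $Q_k(Y^k)\le Q_k(X^k)$.
> 4. Set $X^{k+1}=(1-\alpha)X^k+\alpha Y^k$, increase $k$, and return to step 2.

We call $X^*\in\mathbb S^n_{++}$ an *attractor* if every run started sufficiently close to $X^*$ converges to it.

**Proposition 2.1.** *Every attractor of Algorithm 1 is a local minimizer of $(\mathcal P)$ with $\epsilon=\epsilon_*$.*

*Proof.* Concavity of $\psi$ and convexity of $Q_k$ give

$$
F(X^{k+1})-F(X^k)\le Q_k(X^{k+1})-Q_k(X^k)\le\alpha\big(Q_k(Y^k)-Q_k(X^k)\big)\le0 .
$$

Hence $F(X^0)\ge F(X^*)$ for all $X^0$ near an attractor $X^*$. □

## 3 Sparsity

### 3.1 Basic properties of minimizers

We begin with the optimality conditions that the analysis uses.

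**Lemma 3.1** (Optimality conditions). *Let $X$ be a local minimizer of $(\mathcal P)$ and let $\Sigma=X^{-1}$. The following statements hold.*

*(i) $\operatorname{tr}(SX)+\sum_{X_{ij}\ne0}|X_{ij}|\,\psi'(|X_{ij}|)=n$. In particular,*

$$
\sum_{(i,j)\in E(X)}|X_{ij}|\,\psi'(|X_{ij}|)\le n/2 .
$$

*(ii) If $\epsilon>0$, then $|\Sigma_{ij}-S_{ij}|\le\lambda$ for all $i,j$.*

*(iii) If $D\in\mathbb S^n$ vanishes wherever $X$ does, then*

$$
\operatorname{tr}(\Sigma D\Sigma D)\ge\sum_{X_{ij}\ne0}|\psi''(|X_{ij}|)|\,D_{ij}^2 .
$$

*Proof.* For (i), differentiate $t\mapsto F(tX)$ at $t=1$ and use $\operatorname{tr}(SX)\ge0$. For (ii), note that $\nabla f(X)=S-\Sigma$ and that $\psi(|\cdot|)$ is $\lambda$-Lipschitz. For (iii), the function $t\mapsto F(X+tD)$ is smooth near $0$, and its second derivative at $0$ is nonnegative. □

The next lemma turns information about small principal submatrices into a splitting of the whole matrix. It is a form of the maximal-volume principle of Goreinov and Tyrtyshnikov [12]. The use of more pivots than the target rank also appears in [13].

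**Lemma 3.2** (Maximal-volume splitting). *Let $\Sigma\in\mathbb S^n_{++}$ and $1\le d<s\le n$. Suppose that for every $J\subseteq[n]$ with $|J|=s$ there is $U\in\mathbb R^{n\times d}$, with orthonormal columns supported on $J$, such that $\det(U^T\Sigma U)^{1/d}\le g$. Then $\Sigma=L+M$, where $L,M\succeq0$,*

$$
\operatorname{rank}L\le s-1\qquad\text{and}\qquad \max_iM_{ii}\le sg/d .
$$

*Proof.* Among the sets of size $s-1$, choose $B$ to maximize $\det\Sigma_B$. Let $C$ consist of the columns of $\Sigma$ indexed by $B$, and put $L=C\Sigma_B^{-1}C^T$. Then $M=\Sigma-L$ is the Schur complement of $\Sigma_B$ padded with zeros, so $M\succeq0$.

Fix $i\notin B$ and let $J=B\cup\{i\}$. We have $M_{ii}=\det\Sigma_J/\det\Sigma_B$. By Cramer's rule and the choice of $B$,

$$
(\Sigma_J^{-1})_{jj}=\frac{\det\Sigma_{J\setminus\{j\}}}{\det\Sigma_J}\le\frac1{M_{ii}},\qquad j\in J .
$$

Take the matrix $U$ associated with $J$. Eigenvalue interlacing and the arithmetic–geometric mean inequality give

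$$
\frac{s}{M_{ii}}\ge\operatorname{tr}(\Sigma_J^{-1})\ge\operatorname{tr}\big((U^T\Sigma U)^{-1}\big)\ge\frac dg . \qquad\square
$$

Such a splitting limits the number of edges at which the penalty is strongly concave.

**Proposition 3.3** (Edge count). *Let $X$ be a local minimizer of $(\mathcal P)$. Suppose that $X^{-1}=L+M$ with $L,M\succeq0$, $\operatorname{rank}L\le s-1$ and $\max_iM_{ii}\le\nu$. Then*

$$
|E(X)|\le sn+\sum_{(i,j)\in E(X)}\min\left\{1,\frac{\nu^2}{|\psi''(|X_{ij}|)|}\right\}. \tag{3}
$$

*Proof.* Put $h_{ij}=|\psi''(|X_{ij}|)|$ and $E'=\{(i,j)\in E(X)\mid h_{ij}>\nu^2\}$. It suffices to show that

$$
|E'|\le sn+\sum_{E'}\nu^2/h_{ij}.
$$

Write $M=V^TV$, where $V$ has columns $v_1,\dots,v_n$. For $(i,j)\in E'$, decompose $v_j=c_{ij}v_i+w_{ij}$ with $w_{ij}\perp v_i$, and set $T_{ij}=v_iw_{ij}^T+w_{ij}v_i^T$. Then

$$
\|T_{ij}\|_F^2=2\|v_i\|^2\|w_{ij}\|^2\le2\nu^2 .
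$$

For $\xi\in\mathbb R^{E'}$, define $D\in\mathbb S^n$ by $D_{ij}=D_{ji}=\xi_{ij}/\sqrt{2h_{ij}}$ for $(i,j)\in E'$, with all other entries zero. Define the linear map $\mathcal T\xi=\sum_{E'}D_{ij}T_{ij}$. Let $\mathcal V$ be the subspace of those $\xi$ for which

$$
DL=0\qquad\text{and}\qquad\sum_{j:\,(i,j)\in E'}c_{ij}D_{ij}=0\quad\text{for all } i\in[n].
$$

These conditions amount to at most $(s-1)n+n$ linear equations, so $\dim\mathcal V\ge|E'|-sn$.

Let $\xi\in\mathcal V$. By the second condition,

$$
VDV^T=\sum_{E'}D_{ij}\big(T_{ij}+2c_{ij}v_iv_i^T\big)=\mathcal T\xi .
$$

By the first condition and Lemma 3.1(iii),

$$
\|\mathcal T\xi\|_F^2=\operatorname{tr}(MDMD)=\operatorname{tr}(X^{-1}DX^{-1}D)\ge2\sum_{E'}h_{ij}D_{ij}^2=\|\xi\|^2 .
$$

Summing over an orthonormal basis of $\mathcal V$, we obtain

$$
\dim\mathcal V\le\operatorname{tr}(\mathcal T^*\mathcal T)=\sum_{E'}\frac{\|T_{ij}\|_F^2}{2h_{ij}}\le\sum_{E'}\frac{\nu^2}{h_{ij}} . \qquad\square
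$$

### 3.2 Global minimizers of the $\ell_p$ problem

When $\epsilon=0$, stationarity places no restriction on $X^{-1}$ at the zeros of $X$. We verify the hypothesis of Lemma 3.2 by a global comparison instead.

**Theorem 3.4** (Sparsity of global minimizers). *Let $0<p<1$ and $\epsilon=0$. Every global minimizer $X$ of $(\mathcal P)$ satisfies*

$$
|E(X)|\le\Big(2+\tfrac12(4e)^{\frac2{2-p}}(1-p)^{-\frac p{2-p}}\Big)mn\le\frac{62\,mn}{1-p}. \tag{4}
$$

*Proof.* If $n<2m$, then $|E(X)|<mn$. Assume that $n\ge2m$, and put $\Sigma=X^{-1}$.

Let $|J|=2m$. The vectors of $\ker S$ supported on $J$ form a space of dimension at least $m$. Let $U$ have $m$ orthonormal columns in this space, and put $K=UU^T$ and $g=\det(U^T\Sigma U)^{1/m}$. The matrix $K$ has at most $4m^2$ nonzero entries, and $\|K\|_F^2=m$. By Hölder's inequality,

$$
\|K\|_p^p\le(4m^2)^{1-p/2}m^{p/2}=m(4m)^{1-p/2}.
$$

Since $SK=0$ and $|\cdot|^p$ is subadditive, every $t>0$ satisfies

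$$
\begin{aligned}
0\le F(X+tK)-F(X)&\le-\log\det(I+tU^T\Sigma U)+\rho t^p\|K\|_p^p\\
&\le m\big[-\log(tg)+\rho t^p(4m)^{1-p/2}\big].
\end{aligned} \tag{5}
$$

Take $t=t_*:=2\sqrt m\,(4\kappa m)^{-1/p}$. The second term in the bracket then equals $1/p$, so $g\le e^{1/p}/t_*$. Lemma 3.2, with $s=2m$ and $d=m$, shows that (3) holds with $s=2m$ and

$$
\nu=(4e\kappa m)^{1/p}/\sqrt m .
$$

Let $\theta=p/(2-p)\in(0,1)$. Since $\min\{1,a\}\le a^\theta$ for $a\ge0$, each summand in (3) is at most

$$
\left(\frac{\nu^2|X_{ij}|^{2-p}}{\kappa(1-p)}\right)^{\theta}=(4e)^{\frac2{2-p}}(1-p)^{-\theta}\,m\,\kappa|X_{ij}|^p .
$$

Lemma 3.1(i) gives $\sum_{E(X)}\kappa|X_{ij}|^p\le n/2$, which proves the first inequality in (4). The second follows from $2+8e^2<62$. □

For example, (4) gives fewer than $18mn$ edges when $p=1/2$.

### 3.3 Local minimizers of the perturbed problem

When $\epsilon>0$, the finite slope of $\psi$ at zero takes the place of global optimality.

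**Theorem 3.5** (Sparsity of local minimizers). *Suppose that $0<\delta<1$. Every local minimizer $X$ of $(\mathcal P)$ satisfies*

$$
|E(X)|\le\left(\frac{18}{(1-\delta)^2}+\frac{8}{(1-p)\,\delta(1-\delta)}\right)mn . \tag{6}
$$

*Proof.* Let $\ell=\lceil8/(1-\delta)\rceil$, so that $\ell\le9/(1-\delta)$. Put $s=\ell m$ and $d=s-m$. If $n<s$, then $|E(X)|<\ell mn$ and (6) holds. Assume that $n\ge s$, and put $\Sigma=X^{-1}$.

Let $|J|=s$, and let $U$ have $d$ orthonormal columns in $\ker S$ supported on $J$. On $J\times J$ we have $UU^T=I-H$, where $H$ is an orthogonal projector of rank $m$. Hence

$$
\|UU^T\|_1\le s+s\|H\|_F=s(1+\sqrt m).
$$

By Lemma 3.1(ii),

$$
\det(U^T\Sigma U)^{1/d}\le\frac1d\operatorname{tr}(U^T\Sigma U)=\frac1d\langle\Sigma-S,UU^T\rangle\le\frac sd(1+\sqrt m)\lambda .
$$

Lemma 3.2 now shows that (3) holds with $\nu=(s/d)^2(1+\sqrt m)\lambda$.

Put $\delta'=\nu^2/h=(s/d)^4\delta$. Since $(d/s)^4\ge1-4/\ell\ge(1+\delta)/2$, we have

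$$
\delta'\le\frac{2\delta}{1+\delta}\le\frac{1+\delta}2 .
$$

For an edge $(i,j)$, let $a_{ij}\le 1$ be the corresponding summand in (3), and let $\tau_{ij}=|X_{ij}|/(|X_{ij}|+\epsilon)$. We have $|\psi''(|X_{ij}|)|=h(1-\tau_{ij})^{2-p}\ge h(1-\tau_{ij})^2$. It follows that $a_{ij}(1-\tau_{ij})^2\le\delta'$, and therefore

$$
a_{ij}\le\delta'+2\tau_{ij}.
$$

Moreover, $|X_{ij}|\psi'(|X_{ij}|)\ge\kappa\epsilon^p\tau_{ij}$. Lemma 3.1(i) and (1) thus give

$$
2\sum_{E(X)}\tau_{ij}\le\frac n{\kappa\epsilon^p}=\frac{(1+\sqrt m)^2n}{(1-p)\delta}\le\frac{4mn}{(1-p)\delta}.
$$

Substituting these estimates into (3) yields

$$
\frac{1-\delta}2\,|E(X)|\le\frac{9mn}{1-\delta}+\frac{4mn}{(1-p)\delta},
$$

which is (6). □

Combining Proposition 2.1 with (6) at $\delta=1/2$ gives the following result.

**Corollary 3.6.** *For every $S\in\mathbb S^n_+$ of rank at most $m$ and every $\rho>0$, each attractor of Algorithm 1 has at most $104\,mn/(1-p)$ edges.*

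*Remark 3.7.* The proofs also give three extensions.

(i) Both theorems remain true when the diagonal is not penalized, as in [6]. The directions in Proposition 3.3 have zero diagonal, and the other estimates persist.

(ii) Statements (i) and (ii) of Lemma 3.1 hold at every stationary point. Hence, for $0<\delta<1$, a stationary point that violates (6) has a direction of negative curvature within its active manifold.

(iii) In [1], a singular $S$ is replaced by $S+\hat\varepsilon I$. This adds $mt\hat\varepsilon$ to the upper bounds in (5). Thus (4) survives with its right-hand sides multiplied by $e^{2t_*\hat\varepsilon}$.

## 4 Extremal Examples

This section shows that the bounds and their hypotheses are sharp. For $\epsilon=0$, let $C_{\rm glob}(p)$ be the supremum of $|E(X)|/(mn)$ over all $m,n,S,\rho$ and all global minimizers $X$. Let $C_{\rm loc}(p,\delta)$ be the corresponding supremum over the local minimizers of all instances with the given $p$ and $\delta$.

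### 4.1 Dense global minimizers

Let $S$ have rank exactly $m<n$, and put $r=n-m$. Let the columns of $N$ form an orthonormal basis of $\ker S$. Define

$$
\mathcal K=\{NAN^T\mid A\in\mathbb S^r_{++}\},\qquad G(K)=-\log\det(N^TKN)+\|K\|_p^p .
$$

The following lemma is proved in Appendix A.1.

**Lemma 4.1** (Weak regularization limit). *Let $0<p<1$, $\epsilon=0$ and $\rho_j\to0$, and let $X^j$ be a global minimizer for $\rho=\rho_j$. Then a subsequence of $\rho_j^{1/p}X^j$ converges to a minimizer of $G$ over $\mathcal K$.*

**Theorem 4.2** (Sharpness for global minimizers). *Let $0<p<1$ and $\epsilon=0$. In each of the following cases, the conclusion holds for all sufficiently small $\rho$.*

*(i) Let $n>m$ and $S=PP^T$, where any $m$ rows of $P\in\mathbb R^{n\times m}$ are linearly independent. Then every global minimizer has at least $mn/2$ edges.*

*(ii) Let $S=\mathbf 1\mathbf 1^T$ and $2\le n\le1+\frac p{5(1-p)}$. Then the graph of every global minimizer is complete.*

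*Consequently,*

$$
\frac1{22(1-p)}\le C_{\rm glob}(p)\le\frac{62}{1-p}.
$$

*Proof.* By Lemma 4.1, it suffices to prove (i) and (ii) for the minimizers $K$ of $G$ over $\mathcal K$.

(i) The kernel of $K$ is the range of $P$. This range contains no coordinate vector, because any $n-1\ge m$ rows of $P$ span $\mathbb R^m$. Thus no row of $K$ vanishes. Since $KP=0$, each row of $K$ is a nontrivial linear dependence among the rows of $P$. It therefore has at least $m+1$ nonzero entries, so every vertex has degree at least $m$.

(ii) The minimum of $G(cK)$ over $c>0$ equals $-\log\det(N^TKN)+\frac rp\log\|K\|_p^p$ plus a constant. Rescale a minimizer $K$ to have trace $r$, and compare it with $\Pi=I-\mathbf 1\mathbf 1^T/n$. This gives

$$
-\log\det(N^TKN)\le\frac rp\log\frac{\|\Pi\|_p^p}{\|K\|_p^p}. \tag{7}
$$

Suppose that $x=\|K-\Pi\|_F>0$. Write the eigenvalues of $N^TKN$ as $1+x_j$, so that $\sum x_j=0$ and $\sum x_j^2=x^2$. The function

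$$
\frac{y-\log(1+y)}{y^2}=\int_0^1\frac{u}{1+uy}\,du
$$

is decreasing on $(-1,\infty)$, and $x_j\le x$. Hence the left-hand side of (7) is at least $x-\log(1+x)$.

For a nonzero vector $a$, Hölder's inequality gives $\|a\|_p^p\ge\|a\|_1^{2-p}\|a\|_2^{-2(1-p)}$, with equality for constant vectors. We apply this separately to the diagonal and to the off-diagonal entries.

For both $K$ and $\Pi$, these two groups of entries sum to $r$ and $-r$, respectively. For $\Pi$, each group is constant, and the sums of squares are $r^2/n\ge\frac12$ and $r/n\ge\frac12$. For $K$, each sum of squares is larger by at most $x^2$. Therefore

$$
\|K\|_p^p\ge(1+2x^2)^{-(1-p)}\|\Pi\|_p^p .
$$

Since $r(1-p)/p\le\frac15$, (7) implies $x-\log(1+x)\le\frac15\log(1+2x^2)$. Both sides vanish at $0$, and the left-hand side has the larger derivative for $x>0$, because $5(1+2x^2)>4(1+x)$. This is a contradiction. Thus $K=\Pi$, which has no zero entry.

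Finally, let $j=\lfloor p/(5(1-p))\rfloor$. Statements (i) and (ii) give $C_{\rm glob}(p)\ge\frac12\max\{1,j\}$, while $1/(1-p)<6+5j\le11\max\{1,j\}$. The upper bound is Theorem 3.4. □

### 4.2 Dense local minimizers

We first show that Theorem 3.4 does not extend to local minimizers, even for typical data. The construction separates the variables by a quadric, an idea from the rigidity theory of complete bipartite frameworks [14]. The proof is given in Appendix A.2.

**Theorem 4.3** (Failure without perturbation). *Let $0<p<1$, $\epsilon=0$ and $m,n\ge2$. For almost every $P\in\mathbb R^{n\times m}$ and all sufficiently small $\rho$, problem $(\mathcal P)$ with $S=PP^T$ has a strict local minimizer with $\lfloor n^2/4\rfloor$ edges.*

At the other end of the interval, the examples come from tight frames.

**Lemma 4.4** (Local minimizers from tight frames). *Let $z_1,\dots,z_n$ be unit vectors in $\mathbb R^m$, with $n>m$ and $\sum_iz_iz_i^T=(n/m)I$. Suppose that $|z_i^Tz_j|\in\{0,1/\omega\}$ for $i\ne j$ and that $\omega^2\delta>(1+\sqrt m)^2$. Then, for some positive multiple $S$ of their Gram matrix, $(\mathcal P)$ has a strict local minimizer whose edges are exactly the nonorthogonal pairs.*

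*Proof.* Write the Gram matrix as $\Gamma=I+A/\omega$. The matrix $A$ has zero diagonal and entries in $\{0,\pm1\}$. It has the eigenvalue $-\omega$ on $\ker\Gamma$ and the eigenvalue $\omega'=\omega(n/m-1)$ on the range of $\Gamma$.

The hypothesis says that $\omega^2\lambda^2>h$. Choose $b>0$ so small that

$$
\omega^2\psi'(b)^2>h\qquad\text{and}\qquad b(\omega+\omega')(1+\omega)\lambda<1 .
$$

By the intermediate value theorem, there is $a>b\omega'$ with

$$
(a+b\omega)\big(\psi'(a)+\omega\psi'(b)\big)=1. \tag{8}
$$

Put $X=aI-bA\succ0$, $\Delta=\psi'(a)I-\psi'(b)A$ and $S=X^{-1}-\Delta$. By (8), $S$ vanishes on $\ker\Gamma$. On the range of $\Gamma$, the eigenvalue of $X^{-1}$ is larger than on the kernel, and that of $\Delta$ is smaller. Hence $S$ is a positive multiple of $\Gamma$.

The matrix $\Delta=-\nabla f(X)$ is a subgradient of the penalty at $X$, and $t\mapsto\psi(|t|)+ht^2/2$ is convex. Therefore

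$$
F(X+D)-F(X)\ge\tfrac12\big(\lambda_{\min}(X^{-1})^2-h\big)\|D\|_F^2+o(\|D\|_F^2).
$$

By (8), $\lambda_{\min}(X^{-1})\ge\omega\psi'(b)>\sqrt h$. Thus $X$ is a strict local minimizer. □

**Theorem 4.5** (Exact threshold). *For every $p\in[0,1)$ and every admissible $\delta$, the constant $C_{\rm loc}(p,\delta)$ is finite if and only if $0<\delta<1$.*

*Proof.* Theorem 3.5 covers $0<\delta<1$. Theorem 4.3 covers $\delta=0$, which occurs only in case (i) with $\epsilon=0$. For $\delta\ge1$ we use two known results.

- For fixed $k$, a $(2,k,v)$-Steiner system exists for all sufficiently large $v$ with $(k-1)\mid(v-1)$ and $k(k-1)\mid v(v-1)$ [16].
- Put $R=(v-1)/(k-1)$. Such a system, together with a real Hadamard matrix of order $R+1$, yields a tight frame of $n=v(R+1)$ unit vectors in $\mathbb R^m$, where $m=vR/k$. All its pairwise inner products equal $\pm1/R$ [15].

Fix an odd $k\ge3$. Let $R=2^j-1$ run through the infinitely many numbers of this form that are divisible by $k$, and put $v=(k-1)R+1$. Hadamard matrices of order $2^j$ exist, so both results apply for large $R$.

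Since $m/R^2\to1-1/k$, we eventually have $R>1+\sqrt m$. Lemma 4.4 with $\omega=R$ then gives a strict local minimizer whose graph is complete. As $n=km+v$, we obtain

$$
C_{\rm loc}(p,\delta)\ge\frac{n-1}{2m}\ge\frac k2 .
$$

Since $k$ is arbitrary, the proof is complete. □

*Remark 4.6.* For fixed $\delta>1$, the bound fails by a full factor of $m$. If $m$ is a power of $4$, then $\mathbb R^m$ contains $m/2+1$ mutually unbiased orthonormal bases [17]. For large $m$, Lemma 4.4 applies to their union with $\omega=\sqrt m$ and gives a strict local minimizer with $m^2n/4$ edges. For the log-sum penalty, the threshold $\delta=1$ reads $\rho=(1+\sqrt m)^{-2}$, whatever the scale $\epsilon$.

## 5 Conclusion

We have shown that the $\ell_p$-regularized likelihood selects $O(mn/(1-p))$ edges from $m$ samples, uniformly in the data and the regularization parameter. The graphical lasso obeys no such bound. For local minimizers, an $O(mn)$ bound holds exactly when $0<\delta<1$. The perturbation in DIIR-QUIC therefore has a structural role: held at the level (2), it rules out dense local minimizers.

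Our constants are not optimized, and the bounds are informative only when $n$ is a large multiple of $m$. We proved that the factors $m$ and $1/(1-p)$ are each necessary, but not that their product is attained when both are large. We also do not prove that Algorithm 1 avoids saddle points, to which the bound (6) need not apply.

## A Auxiliary proofs

### A.1 Proof of Lemma 4.1

*Proof.* Put $t_j=\rho_j^{-1/p}$ and $Z^j=X^j/t_j$. Lemma 3.1(i) gives $t_j\operatorname{tr}(SZ^j)+p\|Z^j\|_p^p=n$. Hence, along a subsequence, $Z^j\to K$ with $K\succeq0$ and $SK=0$.

Let the columns of $W$ form an orthonormal basis of the range of $S$, and put $c=m+\log\det(W^TSW)$. For every $X\succ0$ we have

$$
\operatorname{tr}(SX)-\log\det(W^TXW)\ge c .
$$

Fischer's inequality states that $\det X\le\det(W^TXW)\det(N^TXN)$. Together, these give

$$
F(X^j)\ge c-r\log t_j+G(Z^j),
$$

where $G$ is extended beyond $\mathcal K$ by the same formula.

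Let $S^\dagger$ be the pseudoinverse of $S$. For every $K'\in\mathcal K$,

$$
F(S^\dagger+t_jK')=c-r\log t_j+G(K')+o(1).
$$

Global optimality now yields $G(Z^j)\le G(K')+o(1)$. In particular, $\det(N^TZ^jN)$ stays bounded away from zero, so $K\in\mathcal K$. Passing to the limit gives $G(K)\le G(K')$. □

### A.2 Proof of Theorem 4.3

*Proof.* Let $z_1,\dots,z_n$ be the rows of $P$. For almost every $P$, their coordinates are nonzero and the numbers $(z_i^Te_1)^2/\|z_i\|^2$ are distinct. We can then choose a rational $\vartheta\in(0,1)$ such that, for $Q=e_1e_1^T-\vartheta I$, the number $z_i^TQz_i$ is positive on a set $A$ of $\lfloor n/2\rfloor$ indices and negative on its complement $B$.

Changing the sign of a row of $P$ changes only the signs of entries of the minimizers. There are countably many choices of $\vartheta$, $A$ and these signs. It therefore suffices to fix $\vartheta$ and $A$ and to treat almost every $P$ in $\Omega=\mathcal C_+^A\times\mathcal C_-^B$, where

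$$
\mathcal C_+=\{z\mid z^TQz>0,\ z^Te_1>0\},\qquad \mathcal C_-=\{z\mid z^TQz<0,\ z^Te_2>0\}.
$$

Both sets are open. The first is convex, and the second retracts onto a half-hyperplane when the first coordinate is shrunk to zero. Hence $\Omega$ is open and connected.

Let $\mathcal L$ be the space of symmetric matrices whose off-diagonal entries vanish within $A$ and within $B$. For $P\in\Omega$, replace $z_i$ by $e^{-tQ}z_i$ for $i\in A$, and $z_j$ by $e^{tQ}z_j$ for $j\in B$. This preserves the inner products between $A$ and $B$. For small $t>0$, it also strictly shortens every vector.

Adding a positive diagonal matrix to the new Gram matrix therefore gives $\tilde S\succ0$ with $\operatorname{tr}(\tilde SX)=\operatorname{tr}(SX)$ for all $X\in\mathcal L$. Consequently, $f$ has a unique minimizer $X(P)$ on $\mathcal L\cap\mathbb S^n_{++}$. The Hessian of $f$ is positive definite, so $X(P)$ is real analytic on $\Omega$ by the implicit function theorem.

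Suppose that $X_{ij}(P)$ vanishes identically for some $(i,j)\in A\times B$. The set $\Omega$ is invariant under permutations within $A$ and within $B$, so the same holds for all such pairs. Then $X(P)$ is diagonal. Its optimality condition gives $z_i^Tz_j=(X(P)^{-1})_{ij}=0$ throughout $\Omega$, which is impossible. By analyticity, for almost every $P\in\Omega$, all $|A||B|=\lfloor n^2/4\rfloor$ of these entries are nonzero.

Fix such a $P$. The restriction of $F$ to $\mathcal L$ is smooth near $X(P)$. By the implicit function theorem, for small $\rho$ it has a strict local minimizer $X_\rho$ with the same support.

Finally, write a matrix near $X_\rho$ as $Y+Z$ with $Y\in\mathcal L$ and $Z\in\mathcal L^\perp$. If $C$ is a local Lipschitz constant of $f$, then

$$
F(Y+Z)\ge F(Y)-C\|Z\|_1+\rho\|Z\|_p^p .
$$

Since $p<1$, the right-hand side exceeds $F(Y)$ for all small $Z\ne0$. Thus $X_\rho$ is a strict local minimizer of $(\mathcal P)$. □
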